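# Error Exponents for One- and Few-Shot Learning of Log-Concave Granules

Claude

*Autonomous unpublished manuscript*

**Abstract.** How reliable can a corrector of an Artificial Intelligence (AI) system be after seeing a few examples from a new cluster of errors? Gorban, Grechuk, Mirkes, Stasenko, and Tyukin modelled such clusters by soft granules: log-concave distributions in $\mathbb R^n$ with random centres and decaying axes $d_1\ge d_2\ge\dots$. For Fisher's discriminant built on the exact centre, they bounded the failure probability by $\exp(-c\sqrt n)$. We determine how far this can be improved. For a uniformly distributed centre and margin $\varepsilon$, the worst failure probability is $\exp(-(\frac32+o(1))(\varepsilon n/d_1)^{2/3})$. We then consider arbitrary rules that learn the granule from $M\le n/2$ examples. Whenever $d_{2i}\ge cd_i$, we find the order of the best error exponent, up to the level $n$ at which errors become exponentially rare. The exponent is asymptotic to $\sqrt n/d_1$ for one example and to $2\sqrt{nM}/d_1$ for $1\ll M\ll n^{1/3}$. It then stays at $\frac32(n/(2d_1))^{2/3}$ for at least all $M\ll n^{2/3}/\ln n$. On this plateau, no rule has a better exponent than a linear discriminant. Further growth is governed by the tail sums of $d_i^2$.

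**Keywords:** blessing of dimensionality; clusters; correctors; few-shot learning; log-concave distribution; lower bounds; separability

## 1. Introduction

### 1.1. Errors of Correctors

A corrector is attached to an AI system in order to recognise one kind of error. It can fail in two ways: by missing an error of that kind, or by firing in some other situation. Stochastic separation theorems show that both failures are rare in high dimensions.

In [1], these theorems were extended to fine-grained data. The most flexible finite-dimensional model there is the superstatistic one, in which clusters are log-concave distributions with decaying principal axes and a new cluster has a random centre. Propositions 3 and 6 of [1] bound the failure probability by an expression with leading term $\exp(-c\sqrt n)$. This term estimates the probability that a point leaves an ellipsoid around its centre, and for that event the exponent $\sqrt n$ is sharp.

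A point outside the ellipsoid, however, may still be classified correctly. Section 3 finds the exact exponent of failure. It has order $n^{2/3}$ unless the distribution of centres is strongly concentrated.

### 1.2. One- and Few-Shot Learning of a Granule

The discriminant in those propositions uses the exact centre, whereas a corrector has only examples. On the other hand, a corrector need not be linear, and it may try to learn the shape of the cluster. Our main results, Theorems 2 and 3, describe the best that any rule can do with $M$ examples. There are three stages:

1. Up to $M\approx n^{1/3}$, the obstacle is the unknown centre. The error exponent has order $\sqrt{nM}$.
2. After that, the obstacle is the unknown direction of the tail. The exponent stays at order $n^{2/3}$ over a polynomially wide range of $M$.
3. Eventually the examples reveal the long axes, and the exponent grows again at a rate set by the decay of the axes.

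### 1.3. Bibliographic Comments

- *Stochastic separation.* The first theorems appeared in [2]. For a sample from one isotropic log-concave distribution, the exponent $\sqrt n$ was obtained in [3], and its power of $n$ cannot be raised [4, Example 4]. A recent overview is in [5]. The random centre is what makes the model of [1] behave differently.
- *Few-shot learning.* Rules based on the mean of the examples are analysed in [6–9], for ellipsoidal classes in [9]. These estimates concern particular rules. Minimax bounds for two Gaussian classes are given in [10]. We know of no earlier lower bound over all rules for soft granules.
- *Tails of projections.* The power $2/3$ arises when an exponential variable is multiplied by a Gaussian one. Gantert, Kim, and Ramanan [11] found it for random projections of the $\ell_1$ ball. Theorem 1 is a worst-case version of this effect. To control all log-concave shapes at once, we use Paouris' inequality [12,13].
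- *Random sections.* The quantity $r_M$ below governs Gaussian random sections of ellipsoids [14]. Lemma 4 is a log-concave counterpart, proved by combining the small-ball method [15] with concentration of configuration functions [16]. Our lower bounds use Le Cam's classical reduction to testing two mixtures.

### 1.4. The Structure of the Paper

Section 2 defines the model and estimates the tails of granules. Section 3 treats a known centre. Section 4 states the learning curve, constructs the examples that limit every rule, and gives matching correctors. Sections 5 and 6 contain conclusions and open questions. A one-dimensional lemma is proved in Appendix A.

## 2. Soft Granules

### 2.1. The Superstatistic Model

Fix a sequence $d_1\ge d_2\ge\dots>0$ with $d_i\to0$. Let $\mathbb B_n$ be the unit ball and $V_n$ its volume. Put $s=d_1/\sqrt n$.

**Definition 1.** A *shape* is a centred random vector $\xi\in\mathbb R^n$ with a log-concave density, whose $i$th largest covariance eigenvalue is at most $d_i^2/n$ for every $i$. A *soft granule* with centre $x$ is the distribution of $x+\xi$. A *background* is a finite mixture of soft granules with centres in $\mathbb B_n$.

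These granules are the $(\delta,d)$-admissible distributions of [1], with $d_i/(1+\delta)$ renamed $d_i$. Throughout, the centre $x$ of the new granule, the copies of its shape, and the background point $z$ are independent.

The positive constants $c,C$ depend only on the sequence $(d_i)$, unless a subscript shows otherwise. The dimension $n$ is large, and all estimates are uniform over shapes and backgrounds. We write $a\asymp b$ for $cb\le a\le Cb$, and $\ln_+=\max\{\ln,0\}$.

### 2.2. Tails of Granules

For $x$ uniform in $\mathbb B_n$, $v\neq0$, and $h>0$,
$$
\mathbf P((x,v)\ge h\|v\|)\le \tfrac12e^{-nh^2/2},\qquad \mathbf P(\|x\|^2\le1-h)\le e^{-nh/2}. \tag{1}
$$
The first inequality follows from [1, Lemma 1]. Inscribing a cone in the cap and using $V_{n-1}\ge V_n/2$ gives
$$
\mathbf P((x,v)>h\|v\|)\ge \frac{(1-h^2)^{n/2}}{4n}\qquad(h\le1/2). \tag{2}
$$

Let $\eta$ be the mean of $M$ independent copies of a centred log-concave vector with covariance $S$, possibly degenerate. Log-concave marginals are subexponential, so Bernstein's inequality gives
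$$
\mathbf P\big(|(\eta,v)|> y\|S\|^{1/2}\|v\|\big)\le2e^{-cM\min\{y,y^2\}}. \tag{3}
$$
Paouris' inequality, in the form of [13], states that every log-concave vector $X$ satisfies
$$
(\mathbb E\|X\|^p)^{1/p}\le C\Big(\mathbb E\|X\|+\sup_{\|\theta\|=1}(\mathbb E|(X,\theta)|^p)^{1/p}\Big),\qquad p\ge1.
$$
The mean $\eta$ is log-concave. Hence (3) and Markov's inequality give, for $p\ge1$,
$$
\mathbf P\Big(\|\eta\|> C\Big[\sqrt{\operatorname{tr}S/M}+\|S\|^{1/2}\big(\sqrt{p/M}+p/M\big)\Big]\Big)\le e^{-p}. \tag{4}
$$
For a shape, $\operatorname{tr}S\le n^{-1}\sum_{i\le n}d_i^2\to0$. The decay of the axes also gives estimates with sharp constants.

**Lemma 1.** *Let $\xi$ be a shape, and let $\eta$ be the mean of $M$ further independent copies.*

*(a) For $\kappa\in(0,1)$ and $n\ge n_0(\kappa)$, we have $\mathbf P(\|\xi\|\ge R)\le e^{-(1-\kappa)R/s}$ for all $R\ge\kappa$.*

*(b) For fixed $w\in(0,1]$ and $M=o(n)$,*
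$$
\mathbf P\big(\|\eta\|\|\xi\|-(\eta,\xi)\ge w\big)\le \exp\big(-(2-o(1))\sqrt{Mw}/s\big).
$$

*Proof.* Fix a small $\vartheta>0$ and then a large $k$. Let $P$ project onto the first $k$ principal axes. Let $\mathcal N$ be a symmetric $\vartheta$-net in the unit ball of the range of $P$, with size independent of $n$.

(a) Apply (4) to $(I-P)\xi$ with $p=R/s$. If $d_{k+1}$ is small enough, then $\|(I-P)\xi\|\le\vartheta R$ outside an event of probability $e^{-R/s}$. In that case, $\|\xi\|\ge R$ implies $(\theta,\xi)\ge(1-\vartheta)^2R$ for some $\theta\in\mathcal N$. By Lemma A1, each such event has probability at most
$$
C_\vartheta\exp\Big(-\frac{(1-\vartheta)^2R}{(1+\vartheta)s}\Big).
$$
Since $R/s\to\infty$, a sufficiently small $\vartheta$ proves (a).

(b) Apply (4) with $p=2\sqrt{Mw}/s\ge M$. Outside an event of probability $4e^{-p}$, both $\sqrt M\eta$ and $\xi/\sqrt M$ have norm at most $C$, and their images under $I-P$ have norm at most $\vartheta$. We have the identity
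$$
\|\eta\|\|\xi\|-(\eta,\xi)=\max_{\|\theta\|=1}\big[-2(\theta,\eta)(\theta,\xi)\big].
$$
If this is at least $w$, then some $\theta\in\mathcal N$ satisfies $(\theta,\eta)>0$ and $-2(\theta,\eta)(\theta,\xi)\ge w-C\vartheta$.

Take $a,b$ from Lemma A1 for the variable $(\theta,\xi)/s$. The inequality of arithmetic and geometric means gives
$$
\frac{M(\theta,\eta)}{as}-\frac{(\theta,\xi)}{bs}\ge\frac{2\sqrt{M(w-C\vartheta)}}{(1+\vartheta)s}.
$$
The exponential of the left side has expectation at most $C_\vartheta^{M+1}=e^{o(p)}$. Apply Markov's inequality, sum over $\mathcal N$, and let $\vartheta\to0$. ∎

## 3. Stochastic Separation with a Known Centre

Fix $\varepsilon,\zeta\in(0,1)$. Proposition 3 of [1] concerns the event
$$
(x,z)\le\varepsilon\quad\&\quad(x,x+\xi)\ge(x,x)-\varepsilon\quad\&\quad(x,x)\ge1-\zeta. \tag{5}
$$
Proposition 6 concerns the same event for a fixed $z\in\mathbb B_n$.

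**Theorem 1.** *Let $0\le L=o(n)$ and $A=(\varepsilon n/d_1)^{2/3}$. Take the supremum of the probability that (5) fails over all shapes, all backgrounds, and all densities of $x$ on $\mathbb B_n$ bounded by $e^L/V_n$. This supremum is $e^{-(1+o(1))\Psi}$, where*
$$
\Psi=\begin{cases}\frac32A-L,& L\le A/2,\\[3pt] \dfrac{\varepsilon n}{d_1\sqrt{2L}},& L\ge A/2.\end{cases}
$$
*The same holds when $z$ is a fixed point of $\mathbb B_n$.*

*Proof.* Direct minimisation shows that
$$
\Psi=\min_{p>0}\Big[p+\Big(\frac{A^3}{2p^2}-L\Big)_+\Big],\qquad \sqrt n\ll\Psi\le\tfrac32A. \tag{6}
$$
Fix a small $\kappa>0$ and let $v$ be $z$ or $-\xi$. Since $s\Psi\to\infty$, Lemma 1(a) gives $\mathbf P(\|v\|\ge sp)\le e^{-(1-2\kappa)p}$ for $p\ge\kappa\Psi$. Therefore
$$
\mathbf P(\|v\|\ge sp)\le e^{\kappa\Psi-(1-2\kappa)p}\qquad\text{for all }p\ge0.
$$
For a given $v$ with $\|v\|\le sp$, (1) bounds the probability of $(x,v)>\varepsilon$ by $\exp(-(A^3/(2p^2)-L)_+)$. Sum over the shells $s(p-1)\le\|v\|<sp$, $p=1,\dots,n$, and add $\mathbf P(\|v\|\ge sn)$. This yields
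$$
\mathbf P((x,v)>\varepsilon)\le e(n+1)e^{-(1-3\kappa)\Psi}.
$$
The last condition in (5) fails with probability at most $e^{L-n\zeta/2}$, which is negligible. This proves the upper bound.

For the lower bound, let $p$ be the minimiser in (6), and put $h=(1-\kappa)\varepsilon/(sp)$. Then $A^3/(2p^2)=\max\{A/2,L\}$, so $h\to0$ and $nh^2\gg\ln n$. By (2), the cap $\{(x,e_1)>h\}$ has relative volume at least $e^{-A^3/(2p^2)}$.

Take $x$ uniform in a subset of $\mathbb B_n$ of volume $e^{-L}V_n$ that either contains this cap or is contained in it. The cap then has probability at least $\exp(-(A^3/(2p^2)-L)_+)$.

Let $\xi=-sYe_1+d_ng/\sqrt n$, where $Y+1$ is standard exponential and $g$ is an independent standard Gaussian vector in $e_1^\perp$. This is a shape. Given $x$, the events $Y\ge p/(1-\kappa)$ and $(x,g)\le0$ both occur with probability at least $\frac12e^{-1-p/(1-\kappa)}$. For $x$ in the cap, they imply $(x,\xi)<-\varepsilon$. Let $\kappa\to0$. ∎

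If $L\asymp n$, the same example with a small fixed $h$ fails with probability $e^{-O(\sqrt n)}$. Thus the order $\sqrt n$ in [1] cannot be improved when the density of centres may be exponentially larger than the uniform one. It improves whenever $L=o(n)$.

## 4. Learning a Granule from Examples

### 4.1. The Learning Curve

From now on, $x$ is uniform in $\mathbb B_n$. Allowing densities up to $e^L/V_n$ would increase the errors below by a factor of at most $e^L$.

**Definition 2.** An *$M$-shot rule* receives examples $x_j=x+\xi_j$, $j=1,\dots,M$, and accepts or rejects a test point. It may be any measurable, possibly randomised, function of these data. Its *error* is
$$
\mathbf P(x+\xi\text{ is rejected})+\mathbf P(z\text{ is accepted}),
$$
where $\xi,\xi_1,\dots,\xi_M$ are independent copies of a shape and $z$ comes from a background. The *optimal exponent* is
$$
\mathcal E(n,M)=-\ln\ \inf_{\text{rules}}\ \sup_{\text{shapes, backgrounds}}\ \text{error}.
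$$

Throughout this section, assume that $d_{2i}\ge cd_i$ for all $i$. This includes the power laws typical of Sobolev embeddings. Equivalently, for some $\gamma\ge1$,
$$
d_i\le C(j/i)^\gamma d_j\qquad(i\le j). \tag{7}
$$
For $1\le M\le n/2$, define
$$
r_M^2=\frac1M\sum_{M<i\le n}d_i^2,\qquad p(\sigma)=\min\Big\{\frac{\sqrt{nM}}\sigma,\Big(\frac n\sigma\Big)^{2/3}\Big\},
$$
$$
\Lambda(n,M)=\min_{0<\sigma\le d_1}\Big[M\ln_+\frac\sigma{r_M}+p(\sigma)\Big]. \tag{8}
$$
Note that $r_M\ge d_{2M}\ge d_n\ge n^{-C}$. In (8), the first term is the cost, in log-probability, of an axis of length $\sigma$ going unnoticed in the examples. The second is the cost of an error caused by that axis.

**Theorem 2.** *Uniformly for $1\le M\le n/2$,*
$$
\min\{\mathcal E(n,M),n\}\asymp\min\{\Lambda(n,M),n\}.
$$

**Theorem 3.** *The following asymptotics hold.*

*(a) $\mathcal E(n,1)=(1+o(1))\sqrt n/d_1$.*

*(b) If $M\to\infty$ and $M=o(n^{1/3})$, then $\mathcal E(n,M)=(2+o(1))\sqrt{nM}/d_1$.*

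*(c) Let $n^{1/3}\ll M\le n/2$. If $M=o(n^{2/3}/\ln n)$ or $r_M\to\infty$, then*
$$
\mathcal E(n,M)=\Big(\frac32+o(1)\Big)\Big(\frac n{2d_1}\Big)^{2/3}.
$$
*This exponent is attained by accepting $y$ when $(\bar x,y)\ge1/2$, where $\bar x$ is the mean of the examples.*

**Corollary 1.** *Let $d_i=i^{-\beta}$ with $\beta>0$, and let $M=n^{\mu+o(1)}$ with $0\le\mu<1$. Then $\mathcal E(n,M)$ is given by Table 1, up to a factor $n^{o(1)}$.*

**Table 1.** The learning curve for power-law axes. Depending on $\beta$, one of the last two ranges may be empty.

| Range of $\mu$ | Optimal exponent |
|---|---|
| $\mu\le1/3$ | $\sqrt{nM}$ |
| $1/3\le\mu\le\max\{2/3,\,1-2\beta\}$ | $n^{2/3}$ |
| $2/3\le\mu\le1/2+\beta$ | $M$ |
| $\mu\ge\max\{1/2+\beta,\,1-2\beta\}$ | $(n^{1+2\beta}M)^{1/3}$ |

*Proof.* Considering $\sigma\ge er_M$ and $\sigma<er_M$ separately gives
$$
\Lambda\ge c\max\{p(d_1),\min\{M,p(r_M)\}\}.
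$$
The choices $\sigma=d_1$ and $\sigma=\min\{r_M,d_1\}$ give the reverse inequality up to a factor $C\ln n$. For $\beta<1/2$, we have $r_M^2\asymp n^{1-2\beta}/M$, so $p(r_M)\asymp\min\{Mn^\beta,(n^{1+2\beta}M)^{1/3}\}$. For $\beta\ge1/2$, we have $r_M^2\le(\ln n)/M$, so $p(r_M)\ge M/\ln n$. Apply Theorem 2. ∎

### 4.2. Two Examples That Limit Every Rule

In the first example, all training points are displaced along one axis by the same amount. The learner mistakes the displaced point for the centre.

**Lemma 2.** *For $M\le n^{1/3}$,*
$$
\mathcal E(n,M)\le(1+o(1))\frac{\sqrt{(4M+2)n}}{d_1}.
$$
*Moreover, $\mathcal E(n,1)\le(1+o(1))\sqrt n/d_1$.*

*Proof.* Put $\tau=d_n/\sqrt n$. For a unit vector $u$, take the shape
$$
\xi=Tu+\tau g. \tag{9}
$$
Here $g$ is standard Gaussian in $\mathbb R^n$, and $T$ is an independent centred variable with log-concave density $f$ and variance $s^2-\tau^2=(1-o(1))s^2$. The background is one granule with this shape and centre $\alpha u$, where $\alpha\in\{0,1\}$. The worst error is at least its average over uniform $u$.

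*Hiding the axis.* Choose $t\ge0$ and let $f_*=\inf_{[t-\tau,t+\tau]}f$. If $\varphi$ is the density of $N(0,\tau^2)$, then
$$
(f*\varphi)(y)\ge f_*\int_{-\tau}^{\tau}\varphi(y-t-v)\,dv\ge\tau f_*\varphi(y-t),
$$
as is seen by pairing $v$ with $-v$. Thus the distribution of $\xi$ dominates $\tau f_*$ times $N(tu,\tau^2I)$.

Consequently, the error is at least $(\tau f_*)^M$ times the error in an experiment whose examples are $m+\tau g_j$, with $m=x+tu$. Removing the independent Gaussian noise from all observations can only help the learner. Hence
$$
\text{error}\ge(\tau f_*)^M\int\min\{q_0,q_1\}, \tag{10}
$$
where $q_1$ is the density of $(m,x+Tu)$ and $q_0$ is that of $(m,(\alpha+T)u)$.

*The overlap.* Let $\omega$ be the area of the unit sphere, and write $w=m-y$. Polar coordinates give
$$
q_1(m,y)\ge\frac{f(t-\|w\|)}{V_n\omega\|w\|^{n-1}}\quad\text{if }\Big\|m-\frac{tw}{\|w\|}\Big\|\le1, \tag{11}
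$$
$$
q_0(m,y)\ge\frac{f(\|y\|-\alpha)}{V_n\omega\|y\|^{n-1}}\quad\text{if }\Big\|m-\frac{ty}{\|y\|}\Big\|\le1. \tag{12}
$$
Parametrise the domain in (12) by $m=x+tu$, $y=\ell u$. The measure $dm\,dy/(V_n\omega\|y\|^{n-1})$ becomes the product of the uniform distributions of $x$ and $u$ with $d\ell$.

Assume $n^{-1/2}\ll t\le2$. Restrict to
$$
\|x\|^2\ge1-1/n,\qquad0\le(x,u)\le n^{-1/2}, \tag{13}
$$
an event of probability at least $c$. Restrict also to $\ell_*-1/n\le\ell\le\ell_*$, where
$$
\ell_*=\frac{\|m\|^2}{2(m,u)}=(1+o(1))\frac{1+t^2}{2t}.
$$
At $\ell=\ell_*$, we have $\|w\|=\|y\|$. On the chosen interval, therefore, $\|y\|\le\|w\|\le\|y\|+2/n$, and $(\|y\|/\|w\|)^{n-1}\ge c$.

In the triangle with vertices $0,m,y$, the inequality $\|w\|\ge\|y\|$ implies $\angle(m,w)\le\angle(m,y)$. So the condition in (11) holds too. We obtain
$$
\int\min\{q_0,q_1\}\ge\frac cn\inf\min\{f(t-\|w\|),f(\ell-\alpha)\}, \tag{14}
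$$
where the infimum is over the chosen set. On this set, both $\|w\|$ and $\ell$ equal $(1+o(1))(1+t^2)/(2t)$.

*Choice of parameters.* First take $\alpha=0$, $t=(2M+1)^{-1/2}$, and $f(v)=e^{-|v|/b}/(2b)$, so that $b=(1-o(1))s/\sqrt2$. Since $\ln(b/\tau)=O(\ln n)$, (10) and (14) give
$$
\mathcal E\le\frac{1+o(1)}b\Big(Mt+\frac{1+t^2}{2t}\Big)+O(M\ln n)=(1+o(1))\frac{\sqrt{2M+1}}b.
$$
This is the first claim.

For $M=1$, take $\alpha=1$, $t=1+\kappa$ with small $\kappa>0$, and a centred exponential $T$. Both arguments of $f$ in (14) converge to points of $(0,\kappa)$. Hence $\mathcal E(n,1)\le(1+2\kappa+o(1))/s$. Let $\kappa\to0$. ∎

In the second example, the centre is disclosed. The short axes act as noise that hides the direction of an exponential tail.

**Lemma 3.** *Let $0<\kappa\le1/4$, $0<\sigma\le(1-2\kappa)d_1$, and $p=((1+\kappa)n/(2\sigma))^{2/3}$. For $M\le n/2$, every $M$-shot rule, even one that is given $x$, has worst error at least*
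$$
\frac c{\sqrt p}\exp\Big(-\frac32p-M\ln_+\frac{40\sigma}{\kappa^2r_M}\Big)-4e^{-\kappa^2n/2}.
$$

*Proof.* Let $\Gamma=(v\ \,G)$ be an $n\times(n+1)$ matrix with independent $N(0,1/n)$ entries and first column $v$. Put $B=\frac\kappa3\operatorname{diag}(d_2,\dots,d_{n+1})$. Given $\Gamma$, define
$$
\xi=\Gamma a/\sqrt n,\qquad a=(\sigma Y,Bg)\in\mathbb R^{n+1},
$$
where $Y+1$ is standard exponential and $g$ is an independent standard Gaussian vector. The background is the distribution of $\xi$.

By Gaussian concentration, $\|v\|\le1+\kappa$ and $\|G\|\le3$ with probability at least $1-2e^{-\kappa^2n/2}$. On this event,
$$
n\operatorname{Cov}\xi=\sigma^2vv^T+GB^2G^T
$$
has first eigenvalue at most $d_1^2$. By interlacing, its $(i+1)$th eigenvalue is at most $\kappa^2d_{i+1}^2$. The matrix is almost surely non-degenerate, so $\xi$ is a shape. Errors never exceed 2, and therefore the worst error is at least the average over $\Gamma$ minus $4e^{-\kappa^2n/2}$.

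Disclose $x$, the coefficients $a_1,\dots,a_M$ of the examples, and the coefficient $a_0$ of the test point. Let $\Delta$ be the distance from $a_0$ to the span of $a_1,\dots,a_M$. Given the disclosed data and the examples, $\Gamma a_0/\sqrt n$ is Gaussian with covariance $(\Delta/n)^2I$. The learner must distinguish this distribution from its shift by $x$. Its conditional error is at least
$$
2\overline\Phi\big(n/(2\Delta)\big), \tag{15}
$$
where $\overline\Phi$ is the standard Gaussian tail.

To estimate $\Delta$, let $H$ be the matrix with rows $Bg_1,\dots,Bg_M$, and put
$$
\mathbf Y=(Y_1,\dots,Y_M)^T,\qquad w=-\sigma H^T(HH^T)^{-1}\mathbf Y.
$$
The vector $(1,w)$ is orthogonal to $a_1,\dots,a_M$. The distribution of $H$ is invariant under orthogonal maps on the left. Thus, given $\mathbf Y$, the variable $\|w\|^2$ is distributed as $\sigma^2\|\mathbf Y\|^2/D^2$, where $D$ is the distance from the first row of $H$ to the span of the others.

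Given those other rows, $D^2$ is a non-negative Gaussian quadratic form with mean at least
$$
\sum_{i=M}^nB_{ii}^2\ge\kappa^2Mr_M^2/9.
$$
Its second moment is at most three times its squared mean. By the Paley–Zygmund inequality, $D^2\ge\kappa^2Mr_M^2/18$ with probability at least $1/12$.

Set $h=\kappa^2r_M/(5\sigma)$. If $h\ge2$, Markov's inequality gives $\mathbf P(\|\mathbf Y\|^2\le Mh^2)\ge3/4$. If $h<2$, requiring $|Y_j|\le h/2$ for all $j$ gives the lower bound $(h/e^2)^M$. Together these estimates show that
$$
\mathbf P(\|w\|\le\kappa)\ge c\exp\Big(-M\ln_+\frac{40\sigma}{\kappa^2r_M}\Big).
$$
Given such a $w$, we have $Y_0\ge p$ and $(w,Bg_0)\ge0$ with probability at least $\frac12e^{-1-p}$. Projecting $a_0$ onto $(1,w)$ then gives $\Delta\ge\sigma p/(1+\kappa)$. In this case, (15) is at least $2\overline\Phi(\sqrt p)\ge ce^{-p/2}/\sqrt p$. Multiplying the three bounds proves the lemma. ∎

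### 4.3. Correctors That Attain the Limit

Put $k=\lfloor M/4\rfloor$. Let $W$ be the span of the differences $x_{2j}-x_{2j-1}$, $j\le k$, and let $\Pi$ project onto $W^\perp$. The differences do not depend on $x$. The next lemma shows that $\Pi$ removes the long axes with high probability.

**Lemma 4.** *There is a constant $K\ge1$ such that, for $M\le n/2$ and $0<\sigma\le d_1$,*
$$
\mathbf P\big(\|\Pi(\operatorname{Cov}\xi)\Pi\|>\sigma^2/n\big)\le\exp\Big(-cM\ln_+\frac\sigma{Kr_M}\Big).
$$

*Proof.* We may assume $\sigma\ge r_M$. Taking $K\ge d_1/d_6$, we may also assume $M\ge4$. Put $S=n\operatorname{Cov}\xi$. The vectors $y_j=\sqrt{n/2}\,(x_{2j}-x_{2j-1})$ are independent, centred, and log-concave, with covariance $S$.

Let $\Theta$ be the set of $v$ with $(v,Sv)=1$ and $\|v\|\le1/\sigma$. If it is empty, the event in the lemma is impossible. Otherwise that event implies $Z=k$, where
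$$
Z=\max_{v\in\Theta}\#\{j\le k:(v,y_j)=0\}.
$$
This is the size of the largest subfamily with a hereditary property. Such a configuration function satisfies $\mathbb Ee^{\lambda Z}\le\exp((e^\lambda-1)\mathbb EZ)$ for $\lambda\ge0$ [16, Section 3.3 and Theorem 6.12]. Hence
$$
\mathbf P(Z=k)\le(e\,\mathbb EZ/k)^k. \tag{16}
$$

For $h>0$, let $\psi(t)=(1-|t|/h)_+$. Then $Z\le\sup_{v\in\Theta}\sum_j\psi((v,y_j))$. A log-concave density of variance one is bounded by an absolute constant, so $\mathbb E\psi((v,y_j))\le Ch$. Symmetrisation and contraction [16, Section 11.3], with independent signs $\epsilon_j$, give
$$
\mathbb EZ\le Ckh+\frac2h\,\mathbb E\sup_{v\in\Theta}\Big(v,\sum_j\epsilon_jy_j\Big)\le Ckh+\frac2h\sqrt{2kJ},
$$
where $J=\operatorname{tr}\big(S(S+\sigma^2I)^{-1}\big)$. The last step uses the Cauchy–Schwarz inequality and $(v,(S+\sigma^2I)v)\le2$ on $\Theta$. Optimising in $h$ gives $\mathbb EZ\le Ck(J/k)^{1/4}$.

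By (7), $d_i\le C(M/i)^\gamma r_M$ for $i\le M$. Therefore
$$
J\le\sum_{i\le n}\min\Big\{1,\frac{d_i^2}{\sigma^2}\Big\}\le\sum_{i\le M}\Big(\frac{d_i}\sigma\Big)^{1/(2\gamma)}+\frac{Mr_M^2}{\sigma^2}\le CM\Big(\frac{r_M}\sigma\Big)^{1/(2\gamma)}.
$$
Substitute this into (16) and use $k\ge M/8$. ∎

*Proof of Theorem 2.* We first construct a corrector. Fix $\sigma\in[n^{-1/2},d_1]$ and write $p=p(\sigma)$. Then $p\le n$ and $\sigma p/\sqrt n\ge1$. Put $R=C_1\sigma p/\sqrt n$, with $C_1$ a large constant.

Let $x+\eta$ be the mean of the $M-2k\ge M/2$ examples not used in $W$. Accept $y$ when
$$
(x+\eta,\Pi y)\ge\tfrac14\quad\text{and}\quad\|\Pi y\|\le R. \tag{17}
$$

Condition on a subspace $W$ for which $\|\Pi(\operatorname{Cov}\xi)\Pi\|\le\sigma^2/n$. For a fixed $v\in W^\perp$ with $\|v\|\le R$, (1) and (3) give
$$
\mathbf P\big(|(x,v)|>\tfrac1{16}\big)\le e^{-cn^2/(\sigma p)^2}\le e^{-cp},
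$$
$$
\mathbf P\big(|(\eta,v)|>\tfrac1{16}\big)\le2e^{-cMn/(\sigma^2p)}\le2e^{-cp}.
$$
Here (3) is in its linear range because $n/(\sigma^2p)\ge cn^{1/3}$. Taking $v=\Pi z$ shows that a background point is accepted with probability at most $Ce^{-cp}$.

For a point of the new granule, (4) gives $\|\Pi\xi\|\le R-1$ except with probability $e^{-p}$. Since $\dim W\le n/8$, concentration on the sphere and (1) give $\|\Pi x\|^2\ge1/2$ except with probability $Ce^{-cn}$. Finally,
$$
(x+\eta,\Pi(x+\xi))=\|\Pi x\|^2+(\eta,\Pi x)+(x,\Pi\xi)+(\eta,\Pi\xi).
$$
By independence, the last three terms are each at least $-1/16$, except with probability $Ce^{-cp}$. With Lemma 4, we conclude that the error of (17) is at most
$$
Ce^{-cp(\sigma)}+2\exp\Big(-cM\ln_+\frac\sigma{Kr_M}\Big). \tag{18}
$$
For $\sigma=d_1$, the second term can be omitted because the covariance condition always holds.

Let $\lambda=\min\{\Lambda,n\}$, so that $\lambda\ge c\sqrt n$. If $p(d_1)\ge\lambda/(2K)$, take $\sigma=d_1$. Otherwise choose $\sigma$ with $p(\sigma)=\lambda/(2K)$, which is possible since $p(n^{-1/2})=n$. Then $p(\sigma/K)\le\lambda/2$, and (8), evaluated at $\sigma/K$, forces $M\ln_+(\sigma/(Kr_M))\ge\lambda/2$. In both cases, $\mathcal E\ge c\lambda$.

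For the converse, suppose first that $M\le n^{1/3}$. Then $\Lambda\ge p(d_1)\ge c\sqrt{nM}$, and Lemma 2 gives $\mathcal E\le C\Lambda$.

If $M>n^{1/3}$, then $p(\sigma)\asymp(n/\sigma)^{2/3}$ for $\sigma\le d_1$. Let $\sigma_*$ be the minimiser in (8). Lemma 3 with $\kappa=1/4$ and $\sigma=\sigma_*/640$ bounds every worst error from below by $e^{-C\Lambda}-4e^{-n/32}$. This gives $\mathcal E\le C\Lambda$ when $\Lambda\le cn$ with $c$ small enough. When $\Lambda>cn$, the required bound on $\min\{\mathcal E,n\}$ is immediate. ∎

*Proof of Theorem 3.* The upper bounds on $\mathcal E$ in (a) and (b) are Lemma 2. For (c), use Lemma 3 with $\sigma=(1-2\kappa)d_1$. Under either hypothesis, the term containing $\ln_+$ is $o(n^{2/3})$. Letting $\kappa\to0$ gives the upper bound.

It remains to give rules that attain these constants. Write $\bar x=x+\eta$ for the mean of all examples, and fix a small $\kappa>0$.

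*Parts (a) and (b).* The centre lies very close to the unit sphere, so the length of $\eta$ can be estimated by $\hat t=\sqrt{(\|\bar x\|^2-1)_+}$. Accept $y$ when
$$
(\bar x,y)\ge\hat t\,\|y\|+\kappa. \tag{19}
$$
Put $p=3\sqrt{nM}/d_1$. Since $M=o(n^{1/3})$, we can choose $h=o(M^{-1/2})$ with $nh^2\gg p$. By (1) and (4), outside an event of probability $Ce^{-p}$,
$$
\|\eta\|\le C/\sqrt M,\qquad\|\xi\|,\|z\|\le C\sqrt M,\qquad\|x\|^2\ge1-h^2,
$$
and $|(x,v)|\le h\|v\|$ for $v=\eta,\xi,z$.

These inequalities give $\|\bar x\|^2-1=\|\eta\|^2+o(1/M)$, and hence $\hat t=\|\eta\|+o(M^{-1/2})$. It follows that $(\bar x,z)\le\hat t\|z\|+o(1)$, so $z$ is rejected. Also,
$$
(\bar x,x+\xi)=1+(\eta,\xi)+o(1),\qquad\hat t\,\|x+\xi\|=\|\eta\|\sqrt{1+\|\xi\|^2}+o(1).
$$
Thus $x+\xi$ is rejected only if
$$
\|\eta\|\sqrt{1+\|\xi\|^2}-(\eta,\xi)\ge1-2\kappa. \tag{20}
$$

If $M\to\infty$, then $\|\eta\|\to0$, and (20) implies $\|\eta\|\|\xi\|-(\eta,\xi)\ge1-3\kappa$. Lemma 1(b), followed by $\kappa\to0$, proves (b).

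If $M=1$, then (20) implies
$$
\|\eta\|\ge(1-2\kappa)\big(\sqrt{1+\|\xi\|^2}-\|\xi\|\big),
$$
so $\|\eta\|+\|\xi\|\ge1-2\kappa$. Truncate both norms at 1 and round them down to multiples of $\kappa$. Independence and Lemma 1(a) bound the probability by $C_\kappa e^{-(1-\kappa)(1-4\kappa)/s}$. This proves (a).

*Part (c).* Let $v$ be $z$ or $x+\xi$. By (4), $\|v\|\le Cn^{1/6}$ except with probability $\exp(-2(n/d_1)^{2/3})$. For such a $v$, (3) gives
$$
\mathbf P(|(\eta,v)|>\kappa)\le2e^{-c\kappa Mn^{1/3}},
$$
which is negligible because $M\gg n^{1/3}$. Outside these events, the linear rule classifies both points correctly whenever (5) holds with $\varepsilon=1/2-2\kappa$ and $\zeta=\kappa$. Apply Theorem 1 with $L=0$ and let $\kappa\to0$. ∎

### 4.4. A Known Background

A corrector often has abundant data on normal operation. In the worst case, even complete knowledge of the background leaves the order of the exponent unchanged for $M\le n^{2/3}/\ln n$.

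**Proposition 1.** *For every large $n$, there is one background with the following property. Every $M$-shot rule with $M\le n/2$, including a rule designed for this background, has for some shape an error of at least*
$$
\exp\big(-C\min\{\sqrt{nM},n^{2/3}\}-CM\ln n\big).
$$

*Proof.* Use the shapes (9) with a Laplace variable $T$. As the background, take their average over uniform $u$. They depend continuously on $u$ in total variation, so a finite mixture approximates this average to within $e^{-n^2}$, which is negligible. Inequality (10) still holds, with $q_0$ now the density of $(m,Tu')$ for an independent uniform $u'$.

First take $t=0$. The density of $Tu$ is a decreasing function of the norm. Its overlap with its shift by $x$ is therefore
$$
2\mathbf P\big(T(u,e_1)\ge\|x\|/2\big)\ge\mathbf P(T\ge n^{1/6})\,\mathbf P\big((u,e_1)\ge n^{-1/6}\big)\ge e^{-Cn^{2/3}}.
$$
We used (2), which remains a lower bound on the sphere. This proves the claim for $M\ge n^{1/3}$.

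For $M<n^{1/3}$, take $t=M^{-1/2}$. Parametrise the domain in (11) by $m=x+tu$, $y=m-\ell u$. Impose (13) and $|\ell-\|m\|^2/(m,u)|\le1/n$. This set has measure at least $c/n$ with respect to $dm\,dy/(V_n\omega\ell^{n-1})$. On it,
$$
\tfrac12\le\|y\|\le C\sqrt M,\qquad\ell\le C\sqrt M,\qquad|\cos\angle(m,y)|\le2/n.
$$

Let $\phi=\angle(m,u)$. Every unit vector $v$ within angle $\phi$ of $m$ satisfies $\|m-tv\|\le1$. The area of this spherical cap is at least the volume of its base, so the density of $m$ is at least $\sin^{n-1}\phi/(2nV_n)$. The law of sines gives $\sin\phi/\|y\|=\sin\angle(m,y)/\ell$. Hence
$$
q_0(m,y)\ge\frac{\sin^{n-1}\phi}{2nV_n}\cdot\frac{f(\|y\|)}{\omega\|y\|^{n-1}}\ge\frac{cf(\|y\|)}{nV_n\omega\ell^{n-1}}.
$$
Together with (11), this gives an overlap of at least $e^{-C\sqrt{nM}}$. Now apply (10). ∎

## 5. Conclusions

For a uniformly distributed centre, the exponent $\sqrt n$ in the superstatistic separation bounds of [1] can be raised to $n^{2/3}$ and no further. The improvement requires a good estimate of the centre. With one example, the order $\sqrt n$ is optimal among all rules, and order $n^{1/3}$ examples are necessary and sufficient to reach $n^{2/3}$.

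A linear discriminant is then optimal, including the constant in the exponent, over a long range of sample sizes. Beyond that range, the optimal order is attained by the non-iterative rule (17), which first projects out differences between examples.

## 6. Discussion

The compactness hypothesis of [1] enters the two parts of the learning curve differently. The constants in Theorem 3 depend only on the longest axis. The short axes determine, through $r_M$, how long an exponential tail can stay hidden from the learner.

These results are asymptotic and describe the worst shape, so particular families of granules may be easier to learn. We have not found the constants for fixed $M\ge2$, for $M\asymp n^{1/3}$, or beyond the plateau. Also open are samples larger than $n/2$, exponents above the level $n$, and sequences that violate (7), such as geometrically decaying axes.

## Appendix A. The Two Tails of a Log-Concave Variable

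**Lemma A1.** *Let $\vartheta\in(0,1)$, and let $Y$ be a centred log-concave variable with variance at most one. There are $a,b\in(0,1+\vartheta]$ such that*
$$
ab\le(1+\vartheta)^2/2,\qquad\mathbb Ee^{Y/a}\le C_\vartheta,\qquad\mathbb Ee^{-Y/b}\le C_\vartheta.
$$

*Proof.* The case $Y=0$ is trivial. Otherwise, let $Q$ be the quantile function of $Y$. The distribution function and its complement are log-concave. Hence $vQ'(v)$ is non-decreasing and $(1-v)Q'(v)$ is non-increasing.

For a small $v_0$, put $a_0=v_0Q'(1-v_0)$ and $b_0=v_0Q'(v_0)$. On $I=[v_0,1-v_0]$, we have $Q'(v)\ge\max\{b_0/v,a_0/(1-v)\}$. Therefore
$$
1\ge\frac12\iint_{I^2}(Q(v)-Q(v'))^2\,dv\,dv'\ge\frac{\max\{a_0,b_0\}^2}2\iint_{I^2}\ln^2\frac v{v'}\,dv\,dv',
$$
$$
1\ge\frac12\int_{v_0}^{1/2}(Q(1-v)-Q(v))^2\,dv\ge\frac{(a_0+b_0)^2}2\int_{v_0}^{1/2}\ln^2(2v)\,dv.
$$
As $v_0\to0$, the two integrals on the right tend to 2 and 1, respectively. Choose $v_0$, depending only on $\vartheta$, so that $a_0,b_0\le1+\vartheta/2$ and $a_0+b_0\le\sqrt2(1+\vartheta/2)$. Then $a=a_0+\vartheta/4$ and $b=b_0+\vartheta/4$ satisfy the required bounds on $a$, $b$, and $ab$.

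Chebyshev's inequality gives $Q(1-v_0)\le v_0^{-1/2}$. Also, $Q'(v)\le a_0/(1-v)$ for $v\ge1-v_0$. Thus $Q(v)\le v_0^{-1/2}-a_0\ln(1-v)$ for all $v$, and
$$
\mathbb Ee^{Y/a}\le\frac{e^{1/(a\sqrt{v_0})}}{1-a_0/a}\le C_\vartheta.
$$
The left tail is treated in the same way. ∎
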